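# Lower Bounds for Mixture Density Estimation via Hilbert Space Embedding, Uniformly in the Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the M-estimator that fits a $k$-component mixture from a class $\mathcal C$ to $n$ observations by minimizing a kernel distance. Its estimation error in that distance is $O(n^{-1/2})$ without assumptions on $\mathcal C$. We ask how much of this guarantee can be transferred to stronger losses by choosing the kernel well. The true density is a $k$-component mixture, the kernel may depend on $\mathcal C$, $k$ and $n$ but not on the sample, and ties are resolved unfavorably. For the worst class of $M$ densities and the best kernel, we show that the worst-case risk is of order exactly $\min\{1,\sqrt{M/n}\}$, in both squared Hellinger distance and total variation. This holds for $k\ge M\ge4$, and for fixed $k$ and $M\ge 8k$ with constants depending on $k$. Maximum likelihood has squared Hellinger risk $O(k\log(Mn)/n)$ for every class of $M$ densities. In the worst case, therefore, no kernel attains the fast rate in $n$, and for fixed $k$ every kernel needs order $M$ observations where order $\log M$ suffice.**

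## I. Introduction

Mixture density estimation approximates an unknown density $f$, observed through an i.i.d. sample $S:=\{X_j\}_{j=1}^n$, by combining a few members of a known class. Let $\mathcal C$ be a class of densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Write $\mathcal G_k$ for the convex combinations of at most $k$ members of $\mathcal C$, and $\mathcal G$ for the convex hull of $\mathcal C$.

The classical method is the maximum likelihood estimator (MLE) $g^{\rm mle}$ over $\mathcal G_k$. Building on Li and Barron [1], Rakhlin et al. [2] showed that its Kullback-Leibler (KL) divergence satisfies
$$D(f\|g^{\rm mle})-\inf_{g\in\mathcal G}D(f\|g)\le O(k^{-1})+O_f(n^{-1/2}),\tag{1}$$
provided the densities are bounded above and away from zero and $\mathcal C$ has a finite entropy integral. Sriperumbudur [3] removed these conditions by using the distance $\gamma_K$ between embeddings in a reproducing kernel Hilbert space (RKHS). For a bounded continuous kernel $K$, the M-estimator
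$$g_{\rm emp}\in\arg\min_{g\in\mathcal G_k}\gamma_K(S,g)$$
satisfies
$$\gamma_K(f,g_{\rm emp})-\inf_{g\in\mathcal G}\gamma_K(f,g)\le O(k^{-1/2})+O_f(n^{-1/2}).\tag{2}$$
Since $\gamma_K$ is at most a multiple of $\sqrt D$, the estimation rate in (2) is regarded in [3] as better than the one in (1).

The two bounds concern different losses. The rate $n^{-1/2}$ is in general optimal for $\gamma_K$ [4], so it is natural to try to improve (2) by strengthening the loss. The kernel is a free parameter, and one may hope that a kernel designed for $\mathcal C$ makes $g_{\rm emp}$ as accurate as the MLE.

Earlier work gives evidence in both directions. Gerber et al. [5] showed that minimizing an energy distance is nearly minimax in total variation for Sobolev classes and for Gaussian mixtures with bounded means. Briol et al. [6] and Chérief-Abdellatif and Alquier [7] studied the efficiency and robustness of minimum kernel distance estimators, including the effect of the bandwidth. Kurkin et al. [8] constructed distributions on the hypercube whose kernel distance is exponentially small for all bounded kernels with a spectral representation. A small distance does not by itself make the estimator fail, as we explain in Section III. We know of no earlier lower bound on the estimator that covers every kernel, including those tailored to $\mathcal C$.

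We prove such bounds. Define
$$H^2(f,g):=\frac12\int(\sqrt f-\sqrt g)^2d\mu,\qquad V(f,g):=\frac12\int|f-g|\,d\mu,$$
so that $H^2\le V$ and $2H^2\le D$. For $f\in\mathcal G_k$ and the worst class of $M$ densities, the best kernel has worst-case risk of order
$$\min\{1,\sqrt{M/n}\}$$
in both $H^2$ and $V$. We show this for $k\ge M\ge4$, and for fixed $k$ and $M\ge8k$ with constants depending on $k$ (Corollary 8). The MLE has $H^2$-risk $O(k\log(Mn)/n)$. Thus, when both estimators are judged by $H^2$, the comparison in [3] is reversed: the kernel method has the slow rate and the MLE has the fast one. For $k=1$ we also give a countable class on which the MLE is uniformly consistent and no sequence of characteristic kernels is (Corollary 9).

Section II contains the definitions and two upper bounds that follow from known tools. The lower bounds, which are our contribution, are in Section III.

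## II. RKHS Embedding and Two Upper Bounds

Let $K$ be a bounded, measurable, positive semidefinite kernel. For finite signed measures $p$ and $q$, set
$$\langle p,q\rangle:=\iint K(x,y)\,dp(x)\,dq(y),\qquad\|p\|^2:=\langle p,p\rangle .$$
Then $\|p\|$ is the RKHS norm of $\int K(\cdot,x)\,dp(x)$. We identify densities with measures and write $\mathbb P_n$ for the empirical measure, so that $\gamma_K(f,g)=\|f-g\|$ and $\gamma_K(S,g)=\|\mathbb P_n-g\|$. The kernel is *characteristic* if $\|\cdot\|$ is a norm on the signed measures of total mass zero.

*Definition 1 (Risk of the best kernel):* For a loss $\ell\in\{H^2,V\}$, let
$$R_\ell(M,k,n):=\sup_{|\mathcal C|\le M}\ \inf_K\ \sup_{f\in\mathcal G_k}\ \mathbb E\,\max_{g_{\rm emp}}\ell(f,g_{\rm emp}).$$
The first supremum is over all measure spaces and all classes of at most $M$ densities. The maximum is over the minimizers of $\gamma_K(S,\cdot)$ on $\mathcal G_k$.

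Some convention about ties is necessary, because for $K=0$ every mixture is a minimizer. For characteristic kernels our lower bounds hold however ties are broken. Since $\mathcal G_k=\mathcal G_M$ for $k\ge M$, we may assume $k\le M$.

A good kernel is supplied by the change of density of Lewis [9]. His theorem states that every $m$-dimensional subspace of $L_1(\mu)$ has a basis $\psi=(\psi_1,\dots,\psi_m)^\top$ with
$$\int\frac{\psi\psi^\top}{|\psi|}\,d\mu=\frac1m I_m,\tag{3}$$
where $|\cdot|$ is the Euclidean norm and $0/0:=0$.

*Theorem 2:* For every class of $M$ densities there is a bounded kernel such that $\mathbb E\max_{g_{\rm emp}}V(f,g_{\rm emp})\le\sqrt{M/n}$ for all $k$, all $n$ and all $f\in\mathcal G_k$.

*Proof:* Apply (3) to the span of $\mathcal C$, whose dimension is $m\le M$. Taking traces gives $\int|\psi|\,d\mu=1$. Let
$$K(x,y):=m\,\frac{\psi(x)^\top\psi(y)}{|\psi(x)|\,|\psi(y)|},$$
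so that $K(x,x)\le m$. For $p=a^\top\psi$, (3) gives $\|p\|^2=|a|^2/m=\int p^2/|\psi|\,d\mu$. By the Cauchy-Schwarz inequality, $\int|p|\,d\mu\le\|p\|$. Every minimizer therefore satisfies
$$V(f,g_{\rm emp})\le\tfrac12\|f-g_{\rm emp}\|\le\|\mathbb P_n-f\|.$$
Finally, $\mathbb E\|\mathbb P_n-f\|^2\le m/n$. ∎

The benchmark for the MLE is a standard bracketing argument (see, e.g., [10]).

*Proposition 3:* For every class of $M$ densities and every $f\in\mathcal G_k$,
$$\mathbb E\,H^2(f,g^{\rm mle})\le\frac{2k}{n}\log\big(eM(n+1)\big).$$

*Proof:* Round the $k$ weights of $g^{\rm mle}$ up to multiples of $1/n$. The result $\tilde g\ge g^{\rm mle}$ has mass at most $1+k/n$ and lies in a fixed set $\mathcal N$ of at most $(M(n+1))^k$ functions.

Let $\alpha(g):=\int\sqrt{fg}\,d\mu$. For fixed $g$, the product $\prod_j\sqrt{g(X_j)/f(X_j)}$ has mean $\alpha(g)^n$, and for $g=\tilde g$ it is at least one. Summing over $\mathcal N$ gives $\mathbb E\,\alpha(\tilde g)^{-n}\le|\mathcal N|$. By Jensen's inequality and $1-\alpha\le-\log\alpha$, we get $\mathbb E[1-\alpha(\tilde g)]\le n^{-1}\log|\mathcal N|$. It remains to note that
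$$H^2(f,g^{\rm mle})\le\int(\sqrt f-\sqrt{\tilde g})^2d\mu+\int\big(\sqrt{\tilde g}-\sqrt{g^{\rm mle}}\big)^2d\mu\le2(1-\alpha(\tilde g))+\frac{2k}n.\quad∎$$

The lower bounds use two elementary facts. The first is that, for every set $A$,
$$2H^2(f,g)\ge\big(\sqrt{f(A)}-\sqrt{g(A)}\big)^2.\tag{4}$$

*Lemma 4:* If $B\sim\mathrm{Bin}(L,\frac12)$ with $L\ge1$, and $I$ is an interval of length less than $\sqrt L/2$, then $\Pr(B\notin I)\ge3/32$.

*Proof:* The variable $2B-L$ has second moment $L$ and fourth moment at most $3L^2$. By the Paley-Zygmund inequality and symmetry, each of the events $\{B\ge L/2+\sqrt L/4\}$ and $\{B\le L/2-\sqrt L/4\}$ has probability at least $3/32$. One of them is disjoint from $\{B\in I\}$. ∎

## III. Lower Bounds for Mixture Density Estimation

In this section $\mathcal X$ is finite or countable and $\mu$ is counting measure. We treat in turn $k\ge2$, $k=1$, and the full convex hull.

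The first two constructions share the following ingredients. Let $N\ge4$ be a power of two, and let $W$ be an $N\times N$ Hadamard matrix, so that $W_{il}=\pm1$ and $W^\top W=NI_N$. The sample space contains points $(l,+)$, $(l,-)$ and $t_l$ for $1\le l\le N$. Define
$$s_l:=\frac{\delta_{(l,+)}+\delta_{(l,-)}}2,\qquad u_l:=\frac{\delta_{(l,+)}-\delta_{(l,-)}}2,$$
$$\bar s:=\frac1N\sum_ls_l,\qquad w_i:=\frac1N\sum_lW_{il}u_l.$$
Then $\bar s\pm w_i$ is the uniform distribution on $\{(l,\pm W_{il}):l\le N\}$. Put $A_{i,\pm}:=\{(l,\pm W_{il}):l\ne i\}$. For every seminorm that comes from a positive semidefinite bilinear form,
$$N\sum_i\|w_i\|^2=\sum_l\|u_l\|^2.\tag{5}$$

Identity (5) is the classical reason that $\ell_1^N$ is far from Hilbert space [11]. It shows that for every kernel with $K(x,x)\le1$, some pair $\bar s\pm w_i$ with disjoint supports is within kernel distance $2/\sqrt N$. This alone does not harm the estimator. On the class $\{\bar s\pm w_i\}_{i\le N}$ with $k=1$, the kernel $\mathbf 1\{x=y\}$ selects $f$ as soon as no other member's support contains the sample, which takes $O(\log N)$ observations.

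To turn a small distance into an error, we put a constant mass on the pair $(i,\pm)$, which creates sampling noise along $u_i$. We then add a small multiple of $u_i$ to $w_i$, so that the estimator mistakes this noise for signal.

*Theorem 5:* Let $k\ge2$ and let $N\ge4$ be a power of two. There is a class of $kN$ densities, not depending on $n$, with the following property. For every $n$ and every characteristic kernel there is an $f\in\mathcal G_k$ such that, with probability at least $1/128$, every minimizer satisfies
$$H^2(f,g_{\rm emp})\ge\frac\eta{100},\qquad\eta:=\min\Big\{\frac1k,\ \frac1{10}\sqrt{\frac Nn}\Big\}.$$

*Proof:* Add points $z_1,\dots,z_{k-2}$ to the sample space. Let $\tau:=N^{-1/2}\le\frac12$ and $v_i:=w_i+\tau u_i$. The class consists of $N$ groups, and group $i$ has the $k$ members
$$\phi_{i,\pm}:=\tfrac13(\delta_{t_i}+s_i+\bar s\pm v_i),\qquad\phi_{i,r}:=\tfrac13(\delta_{t_i}+s_i+\delta_{z_r}),\quad1\le r\le k-2.$$
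Each member has a *private set*, namely $A_{i,\pm}$ or $\{z_r\}$. It gives this set mass at least $1/4$, while the rest of its group gives it mass zero. In particular, each group is affinely independent.

*Step 1: a sensitive weight.* Let $Z$ be the span of the vectors $\delta_{z_r}-\bar s$. It does not depend on $i$. Within the vectors of mass zero, let $Q$ be the orthogonal projection onto $Z^\perp$ for $\langle\cdot,\cdot\rangle$.

Applying (5) to the seminorm $\|Q\,\cdot\|$ gives an index $i$ with $\|Qw_i\|\le\tau\|Qu_i\|$. Fix this $i$. We have $Qv_i\neq0$, since elements of $Z$ take equal values at $(l,+)$ and $(l,-)$ and $v_i$ does not. Moreover,
$$2\tau\langle Qu_i,Qv_i\rangle=\tau^2\|Qu_i\|^2+\|Qv_i\|^2-\|Qw_i\|^2\ge\|Qv_i\|^2.\tag{6}$$

For a probability vector $y$, let $\lambda_\pm(y)$ and $\lambda_r(y)$ be the barycentric coordinates of its orthogonal projection onto the affine hull of group $i$. These are affine functions of $y$, and the projection equals
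$$\tfrac13\Big(\delta_{t_i}+s_i+\bar s+(\lambda_+-\lambda_-)v_i+\sum_r\lambda_r(\delta_{z_r}-\bar s)\Big).$$
Replacing $y=\delta_{(i,-)}$ by $y=\delta_{(i,+)}$ adds $2u_i$ to $y$. By (6), it increases $\lambda_+-\lambda_-$ by
$$6\,\frac{\langle Qu_i,Qv_i\rangle}{\|Qv_i\|^2}\ge3\sqrt N.$$
Hence there is a sign $\sigma$ such that
$$\big|\lambda_\sigma(\delta_{(i,+)})-\lambda_\sigma(\delta_{(i,-)})\big|\ge\tfrac32\sqrt N.\tag{7}$$
We take
$$f:=(1-(k-1)\eta)\,\phi_{i,-\sigma}+\eta\,\phi_{i,\sigma}+\eta\sum_r\phi_{i,r}.$$
All $k$ weights are at least $\eta$.

*Step 2: an accurate minimizer is the projection.* Suppose that a minimizer $g$ has $H^2(f,g)<\eta/100$, and represent it with at most $k$ components. Let $\omega$ be the total weight on groups other than $i$. The set $\{t_l:l\ne i\}$ has $f$-mass zero and $g$-mass $\omega/3$, so (4) gives $\omega<0.06\,\eta$.

If $A$ is the private set of a member of group $i$, then $f(A)\ge\eta/4$. By (4),
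$$g(A)>\big(\tfrac12-\sqrt{0.02}\big)^2\eta>0.12\,\eta>\omega.$$
That member must therefore have positive weight in $g$. So $g$ uses all $k$ members of group $i$, and consequently no others.

Thus $g$ lies in the relative interior of the simplex spanned by group $i$, which is contained in $\mathcal G_k$. Being a minimizer, $g$ is the projection of $\mathbb P_n$ onto the affine hull of that simplex. Applying (4) to $A_{i,\sigma}$ shows that the weight of $\phi_{i,\sigma}$ is less than $(1+2\sqrt{0.02})^2\eta<2\eta$. We conclude that
$$0<\lambda_\sigma(\mathbb P_n)<2\eta.\tag{8}$$

*Step 3: (8) fails with constant probability.* Since $f\ge s_i/6$, we may generate each observation from $s_i$ with probability $1/6$, and from the normalized remainder otherwise. Let $L$ be the number generated from $s_i$. Markov's inequality for $n-L$ gives $\Pr(L\ge n/12)\ge1/12$.

Condition on which observations these are and on the values of the others. Then $\lambda_\sigma(\mathbb P_n)=a+bB$, where $a$ is fixed, $B\sim\mathrm{Bin}(L,\frac12)$, and $|b|\ge3\sqrt N/(2n)$ by (7). Hence (8) confines $B$ to an interval of length at most
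$$\frac{4\eta n}{3\sqrt N}\le\frac{2}{15}\sqrt n<\frac12\sqrt{\frac n{12}}.$$
By Lemma 4, (8) fails with probability at least $\frac1{12}\cdot\frac3{32}=\frac1{128}$. ∎

When $k=1$ there is no weight to estimate. We instead couple the samples from two members of the class.

*Theorem 6:* Let $N\ge4$ be a power of two and let $0<\eta\le10^{-5}\min\{1,\sqrt{N/n}\}$. There is a class $\mathcal C$ of $2N$ densities, depending only on $N$ and $\eta$, in which distinct members satisfy $H^2\ge3\eta/8$. For every characteristic kernel there is an $f\in\mathcal C$ that, with probability at least $1/128$, does not minimize $\gamma_K(S,\cdot)$ over $\mathcal C$.

*Proof:* Let $\tau:=3\eta/\sqrt N\le3\eta/2$ and
$$\phi_{i,\pm}:=\tfrac13\delta_{t_i}+\big(\tfrac23-\tau-\eta\big)s_i+\tau(s_i\pm u_i)+\eta(\bar s\pm w_i).\tag{9}$$
The separation follows from (4), applied to $\{t_i\}$ and to $A_{i,\pm}$.

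By (5), some index $i$ satisfies
$$\frac1N\sum_l\|u_l\|^2+N\|w_i\|^2\le2\|u_i\|^2.$$
Fix it, and rescale $K$ so that $\|u_i\|=1$. Write $\phi_{i,\pm}=\bar\phi\pm v$ with $v:=\tau u_i+\eta w_i$. Since $\eta\|w_i\|\le\tau/2$, we have $\|v\|\le3\tau/2$ and $\langle u_i,v\rangle\ge\tau/2$. The unit vector $e:=v/\|v\|$ therefore has $\langle u_i,e\rangle\ge1/3$.

Generate samples $S^\pm$ from $\phi_{i,\pm}$ jointly. For each $j$, choose one of the four terms of (9) according to its mass, and set $(X_j^+,X_j^-)$ equal to, respectively,

1. $(t_i,t_i)$;
2. $(x,x)$, with $x$ drawn from $s_i$;
3. $((i,+),(i,-))$;
4. $((l,W_{il}),(l,-W_{il}))$, with $l$ uniform.

The vectors $Y_j:=\frac12(\delta_{X_j^+}-\delta_{X_j^-})$ are i.i.d., with mean $v$ and $\mathbb E\|Y_j\|^2\le\tau+2\eta\le4\eta$. Let $T^\pm:=\langle\mathbb P_n^\pm-\bar\phi,e\rangle$ and $\Delta:=T^+-T^-=\frac2n\sum_j\langle Y_j,e\rangle$. Then
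$$\mathbb E|\Delta|\le2\|v\|+4\sqrt{\frac\eta n}\le\frac{9\eta}{\sqrt N}+4\sqrt{\frac\eta n}\le\frac1{36\sqrt n}.$$
If $\phi_{i,+}$ is a minimizer for $S^+$, comparison with $\phi_{i,-}$ gives $T^+\ge0$. Likewise, if $\phi_{i,-}$ is a minimizer for $S^-$, then $T^-\le0$. If both hold, then
$$0\le T^+\le\Delta.\tag{10}$$

Let $L$ be the number of draws of the second type, which has probability at least $1/2$. By Markov's inequality, $\Pr(L\ge n/4)\ge1/3$ and $\Pr(|\Delta|\ge1/(6\sqrt n))\le1/6$. So with probability at least $1/6$, both $L\ge n/4$ and $|\Delta|<1/(6\sqrt n)$.

Condition on everything except the values $x$ in the draws of the second type. This fixes $L$ and $\Delta$, and leaves $T^+=a+bB$ with $B\sim\mathrm{Bin}(L,\frac12)$ and $b\ge2/(3n)$. On the event just described, (10) confines $B$ to an interval of length less than $\sqrt n/4\le\sqrt L/2$. By Lemma 4, (10) fails with probability at least $\frac16\cdot\frac3{32}=\frac1{64}$. One of the two densities $\phi_{i,\pm}$ therefore fails to be a minimizer for its own sample with probability at least $1/128$. ∎

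We next let $k$ be as large as the class. The following bound does not use the inner product, so we state it for general norms. Every characteristic kernel gives a strictly convex norm.

*Theorem 7:* For every $N\ge1$ there is a class of $4N$ densities on $4N$ points with the following property. Let $\|\cdot\|$ be any strictly convex norm on the vectors of mass zero, and let $g_{\rm emp}$ minimize $\|\mathbb P_n-g\|$ over $\mathcal G$. For every $n\ge N$,
$$\sup_{f\in\mathcal G}\mathbb E\,H^2(f,g_{\rm emp})\ge2^{-15}\sqrt{N/n}.$$

*Proof:* Let $\mathcal X:=\{1,\dots,N\}\times\{a,b\}\times\{+,-\}$. We call the three coordinates the block, the side and the sign. The class consists of the densities
$$\tfrac12\big(\delta_{(l,a,\alpha)}+\delta_{(l,b,\beta)}\big),\qquad l\le N,\quad\alpha,\beta\in\{+,-\}.$$
Then $\mathcal G$ is the set of probability vectors that give equal mass to the two sides of each block.

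Put $\nu:=n/N\ge1$, $\eta:=1/(320\sqrt\nu)$ and $q:=\eta/(2N)$. Draw i.i.d. triples $(l_j,c_j,\epsilon_j)$ with independent coordinates, where $l_j$ is a uniform block, $c_j$ is a uniform side, and the sign $\epsilon_j$ is negative with probability $\eta$. For $\sigma\in\{+,-\}^N$, set
$$X_j^\sigma:=(l_j,c_j,\epsilon_j\sigma_{l_j}).$$
This is a sample from a density $f_\sigma\in\mathcal G$. The points of block $l$ with sign $-\sigma_l$, which we call *light*, have mass $q$, and all other points have larger mass. Let $y^\sigma$ be the empirical measure and $g^\sigma$ the estimator. Let $h_l(\sigma)$ be the contribution of block $l$ to $H^2(f_\sigma,g^\sigma)$.

Fix $l$, and let $\sigma$ and $\sigma'$ differ only in coordinate $l$. Suppose that
$$h_l(\sigma)<q/2\quad\text{and}\quad h_l(\sigma')<q/2.\tag{11}$$
Then $g^\sigma$ and $g^{\sigma'}$ are positive throughout block $l$, and each is less than $4q$ at its own two light points in that block.

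Let $U$ be the span of the two vectors $\delta_{(l,c,+)}-\delta_{(l,c,-)}$, $c\in\{a,b\}$. By positivity on block $l$, a sufficiently short step from $g^\sigma$ toward any point of $\mathcal G+U$ stays in $\mathcal G$. By convexity, $g^\sigma$ is the point of $\mathcal G+U$ nearest to $y^\sigma$, and this point is unique. The same holds for $\sigma'$. Now $y^\sigma-y^{\sigma'}\in U$, and $\mathcal G+U$ is invariant under translations by $U$. The two residuals therefore coincide:
$$\xi:=y^\sigma-g^\sigma=y^{\sigma'}-g^{\sigma'}.$$

Each point of block $l$ is light for exactly one of $\sigma$ and $\sigma'$, and we evaluate $\xi$ there using that one. With $E:=\#\{j:l_j=l,\ \epsilon_j=-\}$, this gives
$$\sum_{x\in\text{block }l}|\xi(x)|\le16q+\frac{2E}n.$$
Let $\Gamma$ be the number of observations on side $a$ of block $l$ minus the number on side $b$. Since $g^\sigma$ is balanced, the $\xi$-masses of the two sides differ by $\Gamma/n$. Hence (11) implies
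$$|\Gamma|\le16qn+2E.\tag{12}$$

The right side of (12) has mean $10\eta\nu=\sqrt\nu/32$, so it is at least $\sqrt\nu/2$ with probability at most $1/16$. On the other hand, $\mathbb E\Gamma^2=\nu$ and $\mathbb E\Gamma^4\le\nu+3\nu^2\le4\nu^2$. The Paley-Zygmund inequality gives $\Pr(|\Gamma|\ge\sqrt\nu/2)\ge9/64$. Thus (11) fails with probability at least $5/64$, and
$$\mathbb E\,h_l(\sigma)+\mathbb E\,h_l(\sigma')\ge\frac{5q}{128}.$$
As in Assouad's method [12], we average over $\sigma$ and sum over $l$. The average risk is at least $5Nq/256=2^{-15}\nu^{-1/2}$. ∎

Combining the three constructions with Theorem 2 gives the main result.

*Corollary 8:* There is a universal constant $c>0$ such that, for $\ell\in\{H^2,V\}$ and all $n\ge1$,
$$R_\ell(M,k,n)\ge c\min\Big\{\frac1k,\sqrt{\frac M{kn}}\Big\}\qquad\text{if }M\ge8k,\tag{13}$$
$$R_\ell(M,k,n)\ge c\min\Big\{1,\sqrt{\frac kn}\Big\}\qquad\text{if }4\le k\le M.\tag{14}$$
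Moreover, $R_\ell(M,k,n)\le\min\{1,\sqrt{M/n}\}$ in all cases. This upper bound is therefore sharp up to a factor depending only on $k$ when $M\ge8k$, and up to a universal factor when $k\ge M\ge4$.

*Proof:* The upper bound follows from Theorem 2 and $H^2\le V\le1$. For the lower bounds it suffices to treat $H^2$.

First let $K$ be characteristic. For (13), let $N$ be the largest power of two with $2kN\le M$, so that $N\ge4$ and $N>M/(4k)$. Apply Theorem 5 if $k\ge2$, and Theorem 6 with the largest permitted $\eta$ if $k=1$. For (14), apply Theorem 7 with $N:=\min\{\lfloor k/4\rfloor,n\}$, noting that $\mathcal G_k=\mathcal G$ for this class.

For a general $K$, apply these bounds to $K+\varepsilon\mathbf 1\{x=y\}$ and let $\varepsilon\to0$. For fixed $n$, each proof chooses $f$ from a finite list, there are finitely many possible samples, and $\mathcal G_k$ is compact. Along a subsequence, therefore, $f$ is constant and a chosen minimizer converges for every sample. The limits are minimizers for $K$, and $H^2$ is continuous, so the bounds persist. ∎

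On the classes of Theorem 6 with $\eta=10^{-5}$, the MLE does not even need $\log M$ observations. This yields an example in which the gap is infinite.

*Corollary 9:* There are a countable class $\mathcal C$ and a constant $c>0$ such that, for $k=1$:

(i) distinct members of $\mathcal C$ satisfy $H^2\ge c$;

(ii) for every $f\in\mathcal C$ and every $n$, the MLE equals $f$ with probability at least $1-2e^{-cn}$;

(iii) for every $n$ and every characteristic kernel, some $f\in\mathcal C$ fails to minimize $\gamma_K(S,\cdot)$ over $\mathcal C$ with probability at least $1/128$.

*Proof:* Take the union of the classes (9), with $\eta=10^{-5}$ and $N=4,8,16,\dots$, placed on disjoint sets. Parts (i) and (iii) follow from Theorem 6, using any $N\ge n$ for (iii). For (ii), $\phi_{i,\pm}$ is the only member with positive likelihood once the sample contains $t_i$ and a point of $A_{i,\pm}$. Each of these two sets has probability at least $3\eta/4$. ∎

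It is asked in [3] whether other distances could take the place of $\gamma_K$. For the losses considered here, our results separate two obstructions. The dependence on $M$ for $k=1$ comes from Hilbert space geometry, through (5). Indeed, the minimum distance estimate based on Scheffé sets has total variation risk $O(\sqrt{\log M/n})$ [13]. The slow Hellinger rate over the convex hull comes from using a norm at all. By the perturbation argument in Corollary 8, Theorem 7 extends to every seminorm, and so to every integral probability metric, when ties are resolved unfavorably. Four densities on four points already force the rate $n^{-1/2}$.

## IV. Conclusion & Discussion

We have determined how far a choice of kernel can carry the guarantee (2) into Hellinger distance and total variation. In the worst case over classes of $M$ densities, the best kernel has risk of order $\min\{1,\sqrt{M/n}\}$ in the two regimes of Corollary 8. The lower bounds also apply to the KL divergence. Our classes contain densities with zeros, so they lie outside the hypotheses of (1) and within those of (2). We claim no KL upper bound for either estimator.

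The requirement that the kernel be chosen before seeing the sample cannot be dropped. If $\mathcal X$ is finite and the MLE over $\mathcal G$ is positive, then the kernel $\mathbf 1\{x=y\}/g^{\rm mle}(x)$ returns the MLE, because the two problems have the same first-order conditions there. Restricted data-dependent rules, such as bandwidth selection, are not covered by our results.

We have not determined the sharp dependence on $k$ when $1\ll k\ll M$. For $n\ge kM$, the bounds (13) and (14) leave a gap of order $\min\{\sqrt k,\sqrt{M/k}\}$ from Theorem 2. Our examples are also discrete constructions, and it remains open which standard continuous families defeat every kernel.
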